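# A SHARP GENERIC ELECTRODE COUNT FOR AN IDENTIFICATION PROBLEM IN ELECTROMYOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the surface electromyography model of Sproll and Schiela, a muscle fiber is a space curve along which two action potentials travel away from a junction at constant speed. We ask how many electrodes are needed to determine such curves. We assume that the anatomy, the speed, and the profile of the action potential are known, and that the conductivity is analytic in the muscle. For generic skin conductance, or for generic electrode shapes, exact signals determine all motor units with at most $N$ disjoint fibers if and only if there are at least $8N+1$ electrodes. Thus one fiber requires nine electrodes. For $8N$ electrodes, a Borsuk–Ulam type obstruction generically yields two disjoint motor units with short analytic fibers and identical signals. If only one prescribed analytic motor unit has to be distinguished from all others, $4N+1$ electrodes generically suffice.

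**Key words.** identifiability, inverse source problems, electromyography, Stiefel–Whitney classes

**AMS subject classifications.** 35R30, 92C55, 93B07, 55M20

## 1. Introduction

When a muscle fiber is activated, two action potentials start at the neuromuscular junction and run towards its ends. Surface electromyography (sEMG) records the resulting electric potential at finitely many electrodes. Computational methods for locating the source include spatial regularization [18] and fitting with predefined waveforms [11].

Sproll and Schiela [14, 15] treat the fiber itself as the unknown. They model it as an $H^2$ curve of constant speed, prove that a regularized least-squares problem has a solution, and develop a globally convergent Newton method. Their numerical example recovers one curved fiber from 65 electrodes. This raises a question: do finitely many electrodes determine the curve at all, and how many are needed? We are not aware of an earlier answer.

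Related results concern other data or other equations. Static point sources in a conductor are determined by Cauchy data on the boundary [4]. A point source moving in a wave field is determined by four or six suitably placed receivers [9, 1]. This has recently been extended to inhomogeneous media under propagation and rank conditions [12]. These arguments use travel times, which a quasi-static potential does not provide. For $N$ stationary radial heat sources in $\mathbb R^d$, $d\ge2$, Jin and Zhou [10] obtain the threshold $dN+1$, where sharpness refers to one specially arranged set of sensors.

The closest work comes from control theory. Generically, $2r+1$ experiments determine $r$ parameters of an analytic system [13]. Busvelle and Gauthier [3] show that one unknown function is generically identifiable from three outputs, and that this fails for fewer. In our problem each action potential has a direction in $S^2$. A fiber therefore carries four unknown functions, which suggests that $2\cdot4+1=9$ electrodes suffice. This count does not show that eight fail. For comparison, maps from a compact $d$-manifold to $\mathbb R^{2d}$ can be embeddings, and remain so under perturbation.

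We prove that the count is nevertheless exact. Fix a known anatomy with analytic muscle conductivity and any $n$ disjoint electrodes, and vary either the skin conductance or the electrode shapes. Consider the set of parameters for which the signals determine all motor units with at most $N$ disjoint fibers.

- If $n\ge 8N+1$, this set is residual (Theorem 4.3). The junctions, lengths, amplitudes, and firing times may all be unknown.
- If $n\le 8N$, this set is nowhere dense (Theorem 5.6). The counterexamples consist of short analytic fibers with equal lengths, amplitudes, and firing times.

For one prescribed analytic motor unit, $4N+1$ electrodes generically suffice (Theorem 4.3). With $4N$ electrodes, short truncations of $N$ simultaneously firing analytic fibers are generically not determined (Theorem 5.3).

The sufficiency proof adapts the jet counting of Gauthier and Kupka [6] and of [3]. There, the output functions can be perturbed freely. Here they solve a PDE, and in the case of the skin conductance a single scalar function has to perturb all of them independently. The main new ingredient is the necessity proof. It uses the fact that both action potentials leave the same point in opposite directions. Topological lower bounds for numbers of measurements are known in other settings, for example in quantum tomography [7].

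Section 2 describes the model, and Section 3 provides a genericity lemma. Sections 4 and 5 prove uniqueness and non-uniqueness. Section 6 applies the results to the setting of [15].

## 2. The Identification Problem

We first state the model of [14, 15], allowing several fibers. We then remove the temporal profile from the data and specify the meaning of "generic".

### 2.1. Mathematical Setting

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with a bounded, symmetric, uniformly positive definite conductivity $\sigma$. Throughout, smooth means $C^\infty$ and analytic means real analytic. We assume the following.

- The muscle $\Omega_M$ and the fat $\Omega_F$ are disjoint connected open subsets of $\Omega$. The conductivity is analytic in $\Omega_M$ and smooth in $\Omega_F$. The two tissues meet along some smooth piece of surface in $\Omega$, up to which $\sigma$ is smooth from either side.
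- The skin $\Gamma$ is a smooth, relatively open part of $\partial\Omega$. Near $\Gamma$ the body consists of fat, and $\sigma$ is smooth up to $\Gamma$. The skin conductance $\sigma_S$ is smooth, positive, and bounded.
- The electrodes $D_1,\dots,D_n\subset\Gamma$ are pairwise disjoint, smoothly embedded closed discs.

The impulse response functions $\omega_k\in H^1(\Omega)$ solve

$$\int_\Omega\sigma\nabla\omega_k\cdot\nabla v\,dx+\int_\Gamma\sigma_S\,\omega_kv\,ds=\int_{D_k}v\,ds\qquad\forall v\in H^1(\Omega).\tag{2.1}$$

We write $\omega=(\omega_1,\dots,\omega_n)$ and $L=-\operatorname{div}(\sigma\nabla\,\cdot)$. In $\Omega_M$ we have $L\omega_k=0$, so $\omega$ is analytic there.

The propagation speed is known, and we scale it to $1$. Signals are recorded on $[0,t_{\max}]$. A *fiber* consists of an injective curve $u\in C^1([-\ell,\ell],\Omega_M)$ with $|\dot u|=1$ and $\ell>0$, an amplitude $c>0$, and a firing time $t_0\in[0,t_{\max}-\ell]$. Its junction is $u(0)$. A *motor unit* is a finite collection of fibers with disjoint images. We identify motor units that differ only by the order of their fibers or by reversals $u\mapsto u(-\,\cdot)$.

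The action potential $i_m$ is a known continuous function. We assume that its antiderivative $I_m$ vanishes on $[0,\infty)$, but does not vanish identically on any interval $(-\varepsilon,0)$. With

$$g_u(\tau):=\omega(u(\tau))+\omega(u(-\tau)),$$

the signal of a fiber is

$$y(t)=c\Big[\int_0^\ell g_u(\tau)\,i_m(\tau+t_0-t)\,d\tau+g_u(0)I_m(t_0-t)-g_u(\ell)I_m(\ell+t_0-t)\Big].\tag{2.2}$$

This is [15, (2.5)] in arc length, with the stationary source at the junction weighted by $g_u(0)=2\omega(u(0))$, as conservation of charge requires. The signal $y_U$ of a motor unit $U$ is the sum of the signals of its fibers.

### 2.2. Reduction to Moving Point Masses

We call $t_0$ and $t_0+\ell$ the *break times* of a fiber. For a motor unit $U$ we define

$$m_U(t):=\sum c\,\big(\delta_{u(t-t_0)}+\delta_{u(t_0-t)}\big),$$

where the sum runs over the fibers with $t_0<t<t_0+\ell$. Away from the break times, let $q_U(t):=\frac{d}{dt}\,m_U(t)(\omega)$.

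**LEMMA 2.1.** *Two motor units $U,\tilde U$ have the same signal on $[0,t_{\max}]$ if and only if $q_U=q_{\tilde U}$ almost everywhere.*

*Proof.* Integration by parts turns (2.2) into

$$y(t)=-c\int_0^\ell\dot g_u(\tau)\,I_m(\tau+t_0-t)\,d\tau .$$

Hence $y_U=-K*q_U$ with $K(t)=I_m(-t)$. Let $q=q_U-q_{\tilde U}$ and suppose that $K*q=0$ on $(0,t_{\max})$. By Titchmarsh's theorem [16], there are $t_1,t_2\ge0$ with $t_1+t_2\ge t_{\max}$ such that $K=0$ on $(0,t_1)$ and $q=0$ almost everywhere on $(0,t_2)$. Our assumption on $I_m$ gives $t_1=0$. The converse is clear. ∎

### 2.3. Admissible Perturbations

We consider two families $\theta\mapsto\omega^\theta$, $\theta\in\mathcal P$. All results hold for each of them.

**(S) Skin conductance.** The electrodes are fixed, and $\sigma_S$ is replaced by $e^\theta\sigma_S$. Here $\mathcal P$ is the space of smooth functions on $\Gamma$ supported in a fixed compact neighborhood of the electrodes.

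**(D) Electrode shapes.** The conductance is fixed. Choose collar coordinates $(\varphi,r)$ in which $\partial D_k=\{r=0\}$, and move this rim to the graph $r=\theta_k(\varphi)$. Here $\mathcal P$ consists of all tuples of smooth functions with $\max|\theta_k|$ less than a small fixed number.

In both cases $\mathcal P$, with the $C^\infty$ topology, is an open subset of a Fréchet space. A property holds for *generic* $\theta$ if it holds on a countable intersection of open dense sets. By Baire's theorem, such a set is dense.

## 3. Genericity Framework

We show that an overdetermined system of pointwise conditions on $\omega^\theta$ generically has no solution, provided that the conditions are independent modulo the equation $L\omega=0$.

### 3.1. Multipoles

A *multipole* is a real distribution with finite support in $\Omega_M$. Its part at a point $p$ of its support has the form $\phi\mapsto P(\partial)\phi(p)$. The homogeneous part of highest degree of the polynomial $P(\zeta)$ is its *leading form* at $p$. We call a multipole $\mu$ *silent* if $\mu=L\lambda$ for some multipole $\lambda$.

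**LEMMA 3.1.** *Suppose that the leading form of $\mu$ at some point of its support is a multiple of a power of a real linear form, or a quadratic form with a nontrivial real zero. Then $\mu$ is not silent.*

*Proof.* The leading form of $L\lambda$ at $p$ is divisible by $\zeta\cdot\sigma(p)\zeta$. This quadratic form is definite and irreducible. ∎

Let $G$ be the Green function of (2.1). By elliptic regularity it is smooth on $\Omega_M\times(\Omega_F\cup\Gamma)$. The potential $\Phi_\mu(x):=\mu(G(\cdot,x))$ satisfies $L\Phi_\mu=\mu$ in $\Omega_M$ in the sense of distributions. Away from $\operatorname{supp}\mu$ it solves the homogeneous boundary value problem. If $w$ solves (2.1) with right-hand side $\int_\Gamma fv\,ds$, where $f\in L^2(\Gamma)$ has compact support, then

$$\mu(w)=\int_\Gamma f\,\Phi_\mu\,ds.\tag{3.1}$$

The map $\theta\mapsto\omega^\theta\in C^\infty(\Omega_M)^n$ is continuous, and it is smooth on finite-dimensional affine subspaces. For (D) this follows from (3.1). For (S) it follows from the Lax–Milgram lemma and interior regularity.

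We need the strong unique continuation theorem [2]. Consider a second-order elliptic equation with real, locally Lipschitz leading coefficients and locally bounded lower-order coefficients on a connected open set. If an $H^2_{\rm loc}$ solution vanishes to infinite order at one point, then it vanishes identically.

**LEMMA 3.2.** *If $\Phi_\mu|_\Gamma$ vanishes to infinite order at some point, then $\mu$ is silent.*

*Proof.* Near that point, use boundary normal coordinates $(x',x_3)$ for the metric $\sigma^{-1}$. The equation then has no mixed second derivatives involving $x_3$. The boundary condition reads $\partial_3\Phi_\mu=\beta(x')\Phi_\mu$ with smooth $\beta$. Thus $w=e^{-\beta x_3}\Phi_\mu$ satisfies $\partial_3w=0$ on $\Gamma$. Solving the equation for $\partial_3^2w$ and differentiating shows that all derivatives of $w$ vanish at the given point.

The even reflection of $w$ is $C^2$ and solves an equation with Lipschitz leading and bounded lower-order coefficients. Hence $\Phi_\mu$ vanishes near the point, and therefore in $\Omega_F$.

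Now take a small ball centered on the smooth interface, and extend the muscle conductivity smoothly to this ball. Since $\Phi_\mu$ vanishes on the fat side, it is also a weak solution for the extended conductivity. So it vanishes in the ball, and then in the connected set $\Omega_M\setminus\operatorname{supp}\mu$. Consequently $\lambda=\Phi_\mu|_{\Omega_M}$ is a multipole with $L\lambda=\mu$. ∎

### 3.2. Regular Parameters

We call $\theta$ *regular* if, for multipoles $\mu_1,\dots,\mu_n$, the relation

$$\sum_{k=1}^n\mu_k\big(\partial_\theta\omega_k^\theta[\vartheta]\big)=0\qquad\text{for all directions }\vartheta\tag{3.2}$$

implies that every $\mu_k$ is silent.

**LEMMA 3.3.** *In both families the regular parameters are dense.*

*Proof.* For (S) we show that every $\theta$ is regular. Differentiating (2.1) and using (3.1) gives

$$\mu_k\big(\partial_\theta\omega_k[\vartheta]\big)=-\int_\Gamma\vartheta\,e^\theta\sigma_S\,\omega_k\Phi_{\mu_k}\,ds .$$

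Thus (3.2) implies $\sum_k\omega_k\Phi_{\mu_k}=0$ on the skin near the electrodes. Near $\partial D_k$, all $\omega_i$ with $i\ne k$ are smooth. Hence the trace of $\omega_k\Phi_{\mu_k}$ is smooth there.

Suppose that $\mu_k$ is not silent. By Lemma 3.2, in collar coordinates $\Phi_{\mu_k}|_\Gamma=r^j\psi$ for some $j\ge0$, where $\psi$ is smooth and nonzero at some $s_0\in\partial D_k$. So $r^j\omega_k|_\Gamma$ is smooth near $s_0$. Its Taylor coefficients in $r$ of order less than $j$ vanish, because $\omega_k|_\Gamma\in L^2$. Therefore $\omega_k|_\Gamma$ is smooth near $s_0$. By local regularity for the Dirichlet problem, $\omega_k$ is smooth up to the boundary there. This is impossible, since its Robin datum is the indicator function of $D_k$.

For (D), (3.1) gives $\mu(\omega_k^\theta)=\int_{D_k^\theta}\Phi_\mu\,ds$. Hence, if $\theta$ is not regular, there are an index $k$ and a non-silent $\mu$ such that $\Phi_\mu$ vanishes on the graph of $\theta_k$. By Lemma 3.2 there is $j\ge0$ such that $\partial_r^j\Phi_\mu$ vanishes on this graph, while $\partial_r^{j+1}\Phi_\mu\ne0$ at some point $(\varphi_0,\theta_k(\varphi_0))$. We can take $\varphi_0$ from a fixed countable dense set.

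Multipoles of order at most $m$ with at most $m$ points are smoothly parametrized by an open subset of some $\mathbb R^d$. By implicit differentiation, the $(d+1)$-jet of $\theta_k$ at $\varphi_0$ is a smooth function of these $d$ parameters and of $\theta_k(\varphi_0)$. This jet therefore lies in a $\sigma$-compact null subset of $\mathbb R^{d+2}$, which is meager. The map from $\theta$ to this jet is continuous and open, so the preimage is meager. A countable union over $k,j,m,\varphi_0$ contains all non-regular parameters. ∎

**Auxiliary channels.** We will sometimes add fictitious electrodes. Let $\mathcal H$ be the Fréchet space of all smooth solutions of $L\phi=0$ in $\Omega_M$. Consider the extended family

$$\mathcal P\times\mathcal H^l\ni(\theta,\phi_1,\dots,\phi_l)\mapsto(\omega^\theta,\phi_1,\dots,\phi_l).$$

A multipole that annihilates $\mathcal H$ annihilates $G(\cdot,s)$ for all $s\in\Gamma$, so it is silent by Lemma 3.2. Hence the regular parameters of the extended family are also dense. The projection of an open dense subset of $\mathcal P\times\mathcal H^l$ to $\mathcal P$ is open and dense. To prove non-uniqueness on an open dense set, we may therefore first increase the number of channels.

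### 3.3. A Dimension Count

A family of multipoles is *smooth* if it is locally a finite sum of terms $\phi\mapsto c(x)\,\partial^\alpha\phi(p(x))$ with smooth $c$ and $p$. The next lemma is the usual parametric transversality argument. It also applies to the extended families.

**LEMMA 3.4.** *Let $X$ be a second countable manifold. For each channel $k$, let $\mu_{k1}(x),\dots,\mu_{kr_k}(x)$ be smooth families of multipoles. Assume that, for each $k$ and $x\in X$, no nontrivial linear combination of them is silent. If $\sum_kr_k>\dim X$, then for generic $\theta$ there is no $x\in X$ with $\mu_{kj}(x)(\omega_k^\theta)=0$ for all $k,j$.*

*Proof.* Collect these numbers in $F(\theta,x)\in\mathbb R^r$, where $r=\sum_kr_k$. For compact $C\subset X$, the set of $\theta$ for which $F(\theta,\cdot)$ has a zero in $C$ is closed. It suffices to show that this set has empty interior.

Let $\theta_0$ be regular. If $(\lambda_{kj})$ annihilates the range of $\partial_\theta F(\theta_0,x)$, then the multipoles $\sum_j\lambda_{kj}\mu_{kj}(x)$ satisfy (3.2). They are silent, so $\lambda=0$. Thus $\partial_\theta F(\theta_0,x)$ is onto.

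By compactness, one finite-dimensional space $E$ of directions gives surjectivity for all $x\in C$. Near $\{\theta_0\}\times C$, the zero set of $F$ in $(\theta_0+E)\times X$ is then empty or a manifold of dimension $\dim E+\dim X-r<\dim E$. Its projection to $\theta_0+E$ has measure zero. Hence there are parameters arbitrarily close to $\theta_0$ without a zero in $C$. Since the regular parameters are dense, the claim follows. ∎

## 4. Uniqueness with $8N+1$ Electrodes

Each time derivative of the data gives $n$ further equations, but only two further unknowns per moving point. Since our curves are merely $C^1$, we first replace a possible counterexample by an analytic one. The use of subanalytic geometry for such a step goes back to observation theory [6].

We use the following facts on globally subanalytic sets and maps, called *definable* below [17, Section 4]. Analytic maps restricted to compact boxes are definable. Definability is preserved under Boolean operations, projections, and passage to tangent bundles. A definable family of nonempty sets has a definable selection. Finally, a definable set is a finite union of definable analytic submanifolds, which can be chosen so that a given definable map is analytic on each.

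**LEMMA 4.1.** *Let $O\subset\mathbb R\times(\mathbb R^3)^m$ be open and let $F:O\to\mathbb R^n$ be analytic. Suppose that $C^1$ unit-speed curves $a_1,\dots,a_m$ satisfy $(t,a(t))\in O$ and $F(t,a(t))=0$ on an open interval. Then there are analytic unit-speed curves with the same properties on some open interval.*

*Proof.* Let $A(t)=(t,a(t))$. Say that a set *carries* $A$ if it contains $A(I)$ for some nonempty open interval $I$. If a finite union of submanifolds carries $A$, then one of them does. Indeed, their preimages are locally closed and cover an interval, so one of them has an interior point.

For a suitable compact box $Q\subset O$, the definable set $Z=Q\cap F^{-1}(0)$ carries $A$. Among the definable analytic submanifolds of $Z$ that carry $A$, choose one, $S$, of least dimension. The set

$$S'=\big\{x\in S:\ T_xS\cap\big(\{1\}\times(S^2)^m\big)\ne\emptyset\big\}$$

is definable. It carries $A$, because $\dot A$ is tangent to $S$ on any open interval where $A$ lies in $S$. By minimality, $\dim S'=\dim S$.

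Select $v(x)\in T_xS\cap(\{1\}\times(S^2)^m)$ definably for $x\in S'$. On some nonempty open subset of $S$, this is an analytic tangent vector field. Its integral curves have the required form. ∎

**LEMMA 4.2.** *Let $n\ge2m+1$, and fix $l\ge0$ analytic unit-speed curves $b_1,\dots,b_l:I\to\Omega_M$ on an open interval. For generic $\theta$ the following holds. Let $a_i$ be at most $m$ unit-speed $C^1$ curves in $\Omega_M$, defined on an open interval $I'\subset I$, and let*

$$\mu_t=\sum_ic_i\,\delta_{a_i(t)}+\sum_jd_j\,\delta_{b_j(t)},\qquad c_i,d_j\in\mathbb R .$$

*If $\mu_t(\omega^\theta)$ is constant on $I'$, then $\mu_t=0$ on $I'$.*

*Proof.* Suppose that the conclusion fails for some $\theta$. In the open set $\{t:\mu_t\ne0\}$, choose a time at which the curves occupy the largest number of distinct positions. Near this time distinct curves stay distinct, and by maximality coinciding curves continue to coincide. Merge the coinciding curves and discard zero coefficients. A nonempty collection remains, with distinct positions and nonzero coefficients. Apply Lemma 4.1 on the open set where $t\in I$ and these positions are distinct points of $\Omega_M$. We may then assume that the remaining $a_i$ are analytic.

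There are finitely many possibilities for the number of remaining $a_i$ and the set of remaining $b_j$. Fix one, and put $r=4m+l+2$. Let $X$ be the manifold whose points consist of a time $t\in I$, the nonzero coefficients, and the $r$-jets of the $a_i$ at $t$, subject to distinctness of all positions. The $r$-jet of a unit-speed curve consists of a point and an $(r-1)$-jet of a curve in $S^2$. It thus has $3+2r$ parameters, and

$$\dim X\le1+m+l+m(3+2r)<(2m+1)r\le nr .$$

The derivatives $d^j\mu_t/dt^j$, $1\le j\le r$, are smooth families of multipoles on $X$. Consider a nontrivial combination of them with highest index $j$. At the position of any remaining curve, its leading form is a nonzero multiple of $(v\cdot\zeta)^j$, where $v$ is the velocity of that curve. By Lemma 3.1 the combination is not silent.

Our counterexample gives a point of $X$ at which these $r$ multipoles annihilate all $n$ channels. By Lemma 3.4, this happens only for a meager set of $\theta$. ∎

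**THEOREM 4.3.** *Let $N\ge1$, and consider family (S) or (D) in the setting of Section 2.*

*(i) If $n\ge8N+1$, then for generic $\theta$ any two motor units with at most $N$ fibers and the same signal are equal.*

*(ii) Let $n\ge4N+1$, and fix a motor unit $U$ with analytic fibers. For generic $\theta$, every motor unit with at most $N$ fibers and the same signal as $U$ equals $U$. The exceptional set may depend on $U$.*

*Proof.* Let $y_U=y_{\tilde U}$. By Lemma 2.1, $(m_U(t)-m_{\tilde U}(t))(\omega)$ is constant on each open interval free of break times.

For (i), apply Lemma 4.2 with $m=4N$, $l=0$, and $I=\mathbb R$. For (ii), apply it with $m=2N$ on each of the finitely many intervals cut out by the break times of $U$, taking the moving points of $U$ as the curves $b_j$. In both cases $m_U(t)=m_{\tilde U}(t)$ for all but finitely many $t$.

Omit these times and take the closure of $\{(t,x):x\in\operatorname{supp}m_U(t)\}$. The connected components of this closure are the sets $\{(t_0+|\tau|,u(\tau)):|\tau|\le\ell\}$, one for each fiber. Each component determines $t_0$, $\ell$, and the image of $u$, and hence $u$ up to reversal. The masses of $m_U(t)$ determine the amplitudes. ∎

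## 5. Non-Uniqueness with $8N$ Electrodes

The construction has two parts. We first show that fibers with a prescribed signal can be grown from suitable data at their junctions. We then find two different sets of such data by a topological argument.

### 5.1. Growing Fibers from Their Junctions

A *junction jet* is a triple $J=(p,T,\kappa)$ with $p\in\Omega_M$, $|T|=1$, and $\kappa\perp T$. It stands for $(u(0),\dot u(0),\ddot u(0))$. We define the multipole

$$\Psi_J(\phi):=D^2\phi(p)(T,T)+D\phi(p)\kappa ,$$

so that $\ddot g_u(0)=2\Psi_J(\omega)$ for a smooth fiber. The variations of $(T,\kappa)$ form the four-dimensional space

$$V_J:=\{(\xi,\eta)\in\mathbb R^6:\ T\cdot\xi=0,\ \ \kappa\cdot\xi+T\cdot\eta=0\}.$$

For $v=(\xi,\eta)\in V_J$ we set

$$\Lambda^\rho_J[v](\phi):=\rho\,D^2\phi(p)(T,\xi)+D\phi(p)\eta,\qquad\rho\in R:=\{1\}\cup\Big\{1+\frac1{2j+1}:j=0,1,2,\dots\Big\}.$$

The set $R$ is countable and compact.

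**LEMMA 5.1.** *Let $0\ne v\in V_J$ and $\rho\in R$. If the part at $p$ of a silent multipole equals $c\,\Psi_J+c'\Lambda_J^\rho[v]$, then $c=c'=0$.*

*Proof.* The second-order form is $(T\cdot\zeta)\,((cT+c'\rho\xi)\cdot\zeta)$. It must vanish by Lemma 3.1. Since $\xi\perp T$, we get $c=0$ and $c'\xi=0$. The remaining form $c'\eta\cdot\zeta$ must vanish as well. Hence $c'=0$. ∎

Suppose that $\omega$ has $4q$ components. We call $J_1,\dots,J_q$ *nondegenerate* if the map

$$V_{J_1}\times\dots\times V_{J_q}\to\mathbb R^{4q},\qquad v\mapsto\sum_i\Lambda^\rho_{J_i}[v_i](\omega),\tag{5.1}$$

is invertible for every $\rho\in R$. The differential equation for the fibers has a singularity of Briot–Bouquet type at the junction, and this is its non-resonance condition.

**LEMMA 5.2.** *Let $\omega:\Omega_M\to\mathbb R^{4q}$ be analytic, let $J_i=(p_i,T_i,\kappa_i)$ be nondegenerate with distinct $p_i$, and let $c_i\ne0$. Let $f$ be odd and analytic near $0$, with $\dot f(0)=2\sum_ic_i\Psi_{J_i}(\omega)$. Then there is $\ell_0>0$ with the following property. For all $\tilde p_i$ sufficiently close to $p_i$, there are injective analytic unit-speed curves $u_i:[-\ell_0,\ell_0]\to\Omega_M$ with disjoint images such that*

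$$u_i(0)=\tilde p_i,\qquad\sum_ic_i\,\dot g_{u_i}=f .$$

*Proof.* Let $\mathcal W$ be the Banach algebra of real power series in $z$ with absolutely summable coefficients. Define bounded operators by $Pz^j=z^j/(2j+1)$ and $Qz^j=z^j/(2j+2)$. For $\delta>0$ and $A_i,B_i\in\mathcal W^3$ we use the ansatz

$$u_i(\tau)=\tilde p_i+\tau\,(PA_i)(z)+\tau^2(QB_i)(z),\qquad z=\tau^2/\delta .$$

Then $\dot u_i(\tau)=A_i(z)+\tau B_i(z)$. The expression

$$\frac1{2\tau}\Big[D\omega(x+\tau a+\tau^2b)(A+\tau B)-D\omega(x-\tau a+\tau^2b)(A-\tau B)\Big]$$

is analytic and even in $\tau$. It therefore equals $H(\tau^2,x,a,b,A,B)$ for an analytic function $H$ with

$$H(0,x,a,b,A,B)=D^2\omega(x)(a,A)+D\omega(x)B .$$

Write $f(\tau)=2\tau\hat f(\tau^2)$. The signal equation and the speed constraints follow from the system

$$\begin{aligned}
\sum_ic_i\,H(\delta z,\tilde p_i,PA_i,QB_i,A_i,B_i)&=\hat f(\delta z),\\
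A_i\cdot A_i+\delta z\,B_i\cdot B_i&=1,\\
A_i\cdot B_i&=0 .
\end{aligned}\tag{5.2}$$

At $\delta=0$ and $\tilde p_i=p_i$, the constants $A_i=T_i$, $B_i=\kappa_i$ solve (5.2). Convergent power series act analytically on a Banach algebra, so near this solution (5.2) is a smooth equation in $\mathcal W^{6q}$.

The derivative with respect to $(A,B)$ at this solution acts on each power of $z$ separately. On the coefficients $(\xi_i,\eta_i)$ of $z^j$ it is the map

$$(\xi_i,\eta_i)_i\mapsto\Big(\sum_ic_i\big[\rho\,D^2\omega(p_i)(T_i,\xi_i)+D\omega(p_i)\eta_i\big],\ \ (2T_i\cdot\xi_i)_i,\ \ (\kappa_i\cdot\xi_i+T_i\cdot\eta_i)_i\Big)$$

with $\rho=1+1/(2j+1)$. By nondegeneracy, this square matrix is invertible for every $\rho\in R$. Since $R$ is compact, the inverses are uniformly bounded. So the derivative is an isomorphism of $\mathcal W^{6q}$.

The implicit function theorem now solves (5.2) for small $\delta$ and all $\tilde p$ near $p$. Fix such a $\delta>0$. The curves are analytic for $|\tau|<\sqrt\delta$, and their second derivatives are bounded near $0$, uniformly in $\tilde p$. For small $\ell_0$ they are therefore injective and have disjoint images in $\Omega_M$. ∎

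This lemma already complements Theorem 4.3(ii).

**THEOREM 5.3.** *Let $n\le4N$, and let $U$ consist of $N$ analytic fibers with a common firing time. Let $U_\ell$ arise by restricting these fibers to $[-\ell,\ell]$. For every $\theta$ in an open dense set there is $\ell_0>0$ with the following property. For every $0<\ell\le\ell_0$ and every sufficiently small displacement of the $N$ junctions, some motor unit with $N$ fibers and the displaced junctions has the same signal as $U_\ell$.*

*Proof.* Add auxiliary channels until there are $4N$. Let $J_i$ be the junction jets of the fibers $u_i$ of $U$. For fixed $\rho$, apply Lemma 3.4 to the multipole $\sum_i\Lambda^\rho_{J_i}[v_i]$, where $v$ ranges over the unit sphere of $\prod_iV_{J_i}$. This multipole is not silent by Lemma 5.1, and the sphere has dimension $4N-1$. Since $R$ is countable, the jets are nondegenerate for generic $\theta$. Since $R$ is compact, this condition is open. Now apply Lemma 5.2 with $f=\sum_ic_i\dot g_{u_i}$, and then Lemma 2.1. ∎

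### 5.2. A Topological Obstruction

Fix points $p_1,\dots,p_N$ and $\varepsilon>0$ such that the closed balls $\overline B_\varepsilon(p_i)$ are disjoint and lie in $\Omega_M$. Also fix unit vectors $T_1,\dots,T_N$. We parametrize pairs of junction jets by

$$(h_i,\kappa_i)\in S^2\subset\mathbb R\times T_i^\perp,\qquad w_i=(e_i,\xi_i,\eta_i)\in\mathbb R^3\times T_i^\perp\times\mathbb R^3,\qquad\sum_i|w_i|^2=\varepsilon^2 .$$

These parameters form the compact manifold $Y=(S^2)^N\times S^{8N-1}$. We put

$$\lambda_i:=1+|\xi_i|^2,\qquad\gamma_i:=\kappa_i\cdot\xi_i+h_i\,T_i\cdot\eta_i .$$

For $h_i\ne0$ we define $J_i^\pm=(p_i^\pm,T_i^\pm,\kappa_i^\pm)$ by

$$p_i^\pm=p_i\pm h_ie_i,\qquad T_i^\pm=\frac{T_i\pm\xi_i}{\sqrt{\lambda_i}},\qquad\kappa_i^\pm=\frac{\kappa_i/h_i\pm\eta_i-(\xi_i\cdot\eta_i)T_i}{\lambda_i}.\tag{5.3}$$

Then $|T_i^\pm|=1$ and $T_i^\pm\cdot\kappa_i^\pm=\pm\gamma_i/(h_i\lambda_i^{3/2})$. So both triples are junction jets when $\gamma_i=0$. The equator $h_i=0$ represents infinite curvature.

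The formula for $\Psi_J$ makes sense for any triple, and we set $\mu_i:=\Psi_{J_i^+}-\Psi_{J_i^-}$. The only term of $\lambda_i\mu_i(\phi)$ that contains $1/h_i$ is

$$\frac1{h_i}\big(D\phi(p_i^+)-D\phi(p_i^-)\big)\kappa_i=\int_{-1}^1D^2\phi(p_i+th_ie_i)(e_i,\kappa_i)\,dt .$$

Hence $\mu_i(\phi)$ extends to a continuous function on $Y\times C^\infty(\Omega_M)$. Whenever $h_ie_i=0$, we have

$$\lambda_i\mu_i(\phi)=4D^2\phi(p_i)(T_i,\xi_i)+2D^2\phi(p_i)(e_i,\kappa_i)+2D\phi(p_i)\eta_i .\tag{5.4}$$

We write $\mu(x):=\sum_i\mu_i$ for $x\in Y$, and $Y_0:=\{x\in Y:\gamma_1=\dots=\gamma_N=0\}$.

**LEMMA 5.4.** *For every $x\in Y_0$, the multipole $\mu(x)$ is not silent.*

*Proof.* Choose $i$ with $w_i\ne0$ and drop the index. If $he\ne0$, then $p^+\ne p^-$, and the leading form at $p^+$ is $(T^+\cdot\zeta)^2$. Lemma 3.1 applies.

Now let $he=0$ and suppose that $\mu(x)$ is silent. The second-order form in (5.4) vanishes at any $\zeta$ orthogonal to $T$ and $\kappa$. By Lemma 3.1 it vanishes identically, and then also $\eta=0$. Thus

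$$(e\cdot\zeta)(\kappa\cdot\zeta)=-2(T\cdot\zeta)(\xi\cdot\zeta)\qquad\forall\zeta\in\mathbb R^3 .$$

If $e=0$, this gives $\xi=0$ and hence $w=0$, a contradiction. If $e\ne0$, then $h=0$ and $|\kappa|=1$. Both sides are nonzero polynomials, so by unique factorization $\kappa$ is parallel to $T$ or to $\xi$. But $\kappa\perp T$ by definition, and $\kappa\perp\xi$ because $\gamma=0$. ∎

**LEMMA 5.5.** *For any $\phi_1,\dots,\phi_{9N-1}\in C^\infty(\Omega_M)$ there is $x\in Y_0$ with $\mu(x)(\phi_k)=0$ for all $k$.*

*Proof.* Consider the following commuting involutions of $Y$:

$$s_0:\ w\mapsto-w,\qquad s_i:\ (h_i,\kappa_i,e_i)\mapsto-(h_i,\kappa_i,e_i),\quad1\le i\le N .$$

They generate a free action of $\mathbb Z_2^{N+1}$. The map $s_0$ exchanges all $J_i^+$ with $J_i^-$, and it changes the signs of $\mu$ and of every $\gamma_i$. For $i\ge1$, the map $s_i$ leaves (5.3) unchanged. It fixes $\mu$ and all $\gamma_j$ with $j\ne i$, and it changes the sign of $\gamma_i$.

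Let $B=(\mathbb{RP}^2)^N$, and let $\mathcal L_i$ be the tautological line bundle of the $i$-th factor. The quotient of $Y$ is the projective bundle $\mathbb P(E)\to B$ of

$$E=\bigoplus_{i=1}^N\big(\mathcal L_i^{\oplus3}\oplus\mathbb R^5\big).$$

Let $\mathcal L$ be the tautological line bundle of $\mathbb P(E)$. By the sign rules above, the functions $\mu(\phi_k)$ and $\gamma_i$ define a continuous section of

$$\mathcal L^{\oplus(9N-1)}\oplus\bigoplus_{i=1}^N(\mathcal L\otimes\mathcal L_i).\tag{5.5}$$

It suffices to show that the top Stiefel–Whitney class of (5.5) is nonzero, since then every section has a zero.

We use coefficients in $\mathbb F_2$. Let $\alpha_i$ and $\beta$ be the first Stiefel–Whitney classes of $\mathcal L_i$ and $\mathcal L$. Then $H^*(B)=\mathbb F_2[\alpha_1,\dots,\alpha_N]/(\alpha_1^3,\dots,\alpha_N^3)$. Put

$$\Pi=\prod_i(\beta+\alpha_i),\qquad\alpha=\prod_i\alpha_i^2,\qquad r=\beta^{5N}\Pi^3 .$$

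The projective bundle theorem [8] gives $H^*(\mathbb P(E))=H^*(B)[\beta]/(r)$. This is a free $H^*(B)$-module with basis $1,\beta,\dots,\beta^{8N-1}$. The top class of (5.5) is $\beta^{9N-1}\Pi$.

In the polynomial ring $H^*(B)[\beta]$ we have

$$\Pi^4=\beta^{4N},\qquad r\alpha=\beta^{8N}\alpha,\qquad\Pi^2=\alpha+\beta Z$$

for some polynomial $Z$. Therefore

$$\beta^{9N}\Pi=r\,\Pi^2=\beta^{8N}\alpha+\beta Zr .$$

In the polynomial ring we may cancel $\beta$. Reducing modulo $r$ then gives $\beta^{9N-1}\Pi=\beta^{8N-1}\alpha\ne0$. ∎

### 5.3. Indistinguishable Motor Units

It remains to show that the zeros from Lemma 5.5 generically give junction jets to which Lemma 5.2 applies.

**THEOREM 5.6.** *Let $n\le8N$, and consider family (S) or (D) in the setting of Section 2. For every $\theta$ in an open dense subset of $\mathcal P$ there is $\ell_0>0$ with the following property. For every $0<\ell\le\ell_0$ there are two motor units with $N$ fibers each and with identical signals. All $2N$ fibers are analytic and pairwise disjoint, and they have length $2\ell$, amplitude $1$, and firing time $0$.*

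*Proof.* Append auxiliary channels until there are $9N-1$. The first $8N$ channels include all actual electrodes. We again write $\theta$ for the extended parameter, and define

$$Z_\theta:=\{x\in Y_0:\ \mu(x)(\omega_k^\theta)=0,\ \ 1\le k\le9N-1\}.$$

This set is nonempty by Lemma 5.5. Let $Y_*$ be the open subset of $Y_0$ on which $h_ie_i\ne0$ for all $i$. On $Y_*$, the $2N$ triples $J_i^\pm$ are junction jets at distinct points.

We call $\theta$ *good* if $Z_\theta\subset Y_*$ and, at every point of $Z_\theta$, these jets are nondegenerate for the first $8N$ channels.

*The good parameters are dense.* For fixed $(h_i,\kappa_i)_i$, the $\gamma_i$ are $N$ independent linear forms in $w$ that do not involve the $e_i$. Partition $Y_0$ according to the sets $I_h=\{i:h_i=0\}$ and $I_e=\{i:e_i=0\}$. Each piece is a manifold of dimension

$$9N-1-|I_h|-3|I_e| .$$

By (5.3) and (5.4), $\mu$ is a smooth family on each piece, and by Lemma 5.4 it is never silent. All pieces other than $Y_*$ have dimension less than $9N-1$. Lemma 3.4 therefore gives $Z_\theta\subset Y_*$ for generic $\theta$.

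Next fix $\rho\in R$. Let $X$ be the manifold of pairs $(x,v)$, where $x\in Y_*$ and $v$ is a unit vector in $\prod_{i,\pm}V_{J_i^\pm}$. Its dimension is

$$(9N-1)+(8N-1)=17N-2 .$$

If (5.1) is singular at some $x\in Z_\theta\cap Y_*$, then some $(x,v)\in X$ satisfies

$$\mu(x)(\omega_k^\theta)=0\quad(k\le9N-1),\qquad\sum_{i,\pm}\Lambda^\rho_{J_i^\pm}[v_i^\pm](\omega_k^\theta)=0\quad(k\le8N).$$

These are $17N-1$ equations. Apply Lemma 5.1 at a point $p_i^\pm$ with $v_i^\pm\ne0$. It shows that no nontrivial combination of the two multipoles is silent. By Lemma 3.4, the equations generically have no solution. Since $R$ is countable, generic parameters are good.

*The good parameters form an open set.* Suppose that parameters $\theta_j$ that are not good converge to a good $\theta$. Choose $x_j\in Z_{\theta_j}$ such that $x_j\notin Y_*$, or such that (5.1) is singular at $x_j$ for some $\rho_j\in R$. By compactness of $Y_0$, a subsequence converges to some $x\in Z_\theta\subset Y_*$. Since $Y_*$ is open, the second alternative holds for large $j$. By compactness of $R$, (5.1) is then singular at $x$ for some $\rho\in R$. This is a contradiction.

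*Construction of the motor units.* Let $\theta$ be good and $x\in Z_\theta$. For the first $8N$ channels we have

$$\sum_i\Psi_{J_i^+}(\omega)-\sum_i\Psi_{J_i^-}(\omega)=0 .$$

Apply Lemma 5.2 with $q=2N$, coefficients $\pm1$, and $f=0$. It gives disjoint analytic curves $u_i^\pm$ on $[-\ell_0,\ell_0]$ with $\sum_i\dot g_{u_i^+}=\sum_i\dot g_{u_i^-}$. We may assume $\ell_0\le t_{\max}$. By Lemma 2.1, the restrictions of the $u_i^+$ and of the $u_i^-$ to $[-\ell,\ell]$ form two motor units with the same signal. Projecting the good parameters to $\mathcal P$ completes the proof. ∎

The points $p_i$ and directions $T_i$ were arbitrary, and $\varepsilon$ can be as small as we like. So the ambiguous junctions can be placed in any prescribed open part of the muscle, with tangents close to any prescribed fiber direction.

## 6. Example

The layered cylinder of [15, Section 5.1] satisfies our assumptions if the conductivity is constant in each tissue and the skin conductance is a positive constant. It carries $65=8\cdot8+1$ circular electrodes. After a generic, arbitrarily small change of the skin conductance, this array determines every motor unit with at most eight fibers, but not every motor unit with nine. At the same time, any nine of its electrodes determine every single fiber, and no eight of them do.

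The word "generic" cannot be dropped from Theorem 4.3. Suppose that the body, its coefficients, and each electrode are invariant under a reflection, as for a row of discs centered on a symmetry plane. Then a fiber and its mirror image have the same signal, however long the row is.

Uniqueness also gives consistency of the optimization problem in [15], by the standard argument of [5]. Fix $\ell$, $c$, $t_0$, and a compact set $C\subset\Omega_M$. Let $U_{ad}$ be the set of unit-speed $H^2$ curves $[-\ell,\ell]\to C$, which need not be injective. Let $y(u)$ be given by (2.2), and put

$$\mathcal R(u)=\|u-u_{ref}\|_{L^2}^2+\|\ddot u\|_{L^2}^2 .$$

**COROLLARY 6.1.** *Let $n\ge9$. For generic $\theta$ the following holds for every injective $u^\dagger\in U_{ad}$. Let $\|y_j-y(u^\dagger)\|_{L^2}\le\delta_j$, let $0<\alpha_j\to0$, and let $\delta_j^2/\alpha_j\to0$. Let $u_j$ be a global minimizer of $\|y(u)-y_j\|_{L^2}^2+\alpha_j\mathcal R(u)$ over $U_{ad}$. Then the $H^2$ distance from $u_j$ to $\{u^\dagger,u^\dagger(-\,\cdot)\}$ tends to zero.*

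*Proof.* Orient $u^\dagger$ so that $\mathcal R(u^\dagger)\le\mathcal R(u^\dagger(-\,\cdot))$. Comparison with $u^\dagger$ gives $y(u_j)\to y(u^\dagger)$ and $\limsup\mathcal R(u_j)\le\mathcal R(u^\dagger)$. Every subsequence thus has a further subsequence that converges weakly in $H^2$, and strongly in $C^1$, to some $v\in U_{ad}$ with $y(v)=y(u^\dagger)$.

The proofs of Lemmas 2.1 and 4.2 do not use injectivity. They give $\{v(\tau),v(-\tau)\}=\{u^\dagger(\tau),u^\dagger(-\tau)\}$ for all $\tau$. The two points are distinct for $\tau>0$, so by continuity $v$ is $u^\dagger$ or its reversal. Hence $\limsup\mathcal R(u_j)\le\mathcal R(v)$, and the subsequence converges strongly in $H^2$. ∎

## 7. Conclusion

For known anatomy with analytic muscle conductivity, $8N+1$ is the exact generic number of electrodes needed to determine all motor units with at most $N$ disjoint fibers. This holds for any placement of disjoint electrodes. In particular, no array of eight electrodes identifies all single fibers in a way that persists under small changes of the skin conductance or of the electrode shapes.

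Several questions remain open. Our counterexamples are short, and we do not know whether fewer electrodes suffice if the fibers are known to exceed a given length. We have not excluded that some non-generic array with eight electrodes determines all fibers. We also do not know whether generic positions alone, with fixed shapes and conductance, give the same threshold. Finally, the results contain no quantitative stability estimate, so they do not say how many electrodes are advisable at a given noise level.

## References

[1] H. Al Jebawy, A. El Badia, and F. Triki, *Inverse moving point source problem for the wave equation*, arXiv:2203.07164 (2022).

[2] N. Aronszajn, A. Krzywicki, and J. Szarski, *A unique continuation theorem for exterior differential forms on Riemannian manifolds*, Ark. Mat. **4** (1962), 417–453.

[3] É. Busvelle and J.-P. Gauthier, *On determining unknown functions in differential systems, with an application to biological reactors*, ESAIM Control Optim. Calc. Var. **9** (2003), 509–551.

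[4] A. El Badia and T. Ha-Duong, *An inverse source problem in potential analysis*, Inverse Problems **16** (2000), 651–663.

[5] H. W. Engl, K. Kunisch, and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems **5** (1989), 523–540.

[6] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*, Cambridge University Press, Cambridge, 2001.

[7] T. Heinosaari, L. Mazzarella, and M. M. Wolf, *Quantum tomography under prior information*, Comm. Math. Phys. **318** (2013), 355–374.

[8] D. Husemoller, *Fibre Bundles*, 3rd ed., Springer, New York, 1994.

[9] G. Hu, Y. Kian, and Y. Zhao, *Uniqueness to some inverse source problems for the wave equation in unbounded domains*, arXiv:1907.02619 (2019).

[10] B. Jin and Z. Zhou, *On the unique identification of finitely many radial heat sources*, arXiv:2611.30686 (2026).

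[11] L. Mesin, *Real time identification of active regions in muscles from high density surface electromyogram*, Comput. Biol. Med. **56** (2015), 37–50.

[12] D. Qiu, X. Xu, and Y. Zhao, *An inverse moving point source problem in inhomogeneous acoustic media: uniqueness, stability and reconstruction*, arXiv:2610.36830 (2026).

[13] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci. **12** (2002), 553–583.

[14] T. Sproll and A. Schiela, *An adjoint approach to identification in electromyography: modeling and first order optimality conditions*, Inverse Problems **37** (2021), 125012.

[15] T. Sproll and A. Schiela, *Numerical solution of an identification problem in electromyography*, preprint, University of Bayreuth, epub.uni-bayreuth.de/7068.

[16] E. C. Titchmarsh, *The zeros of certain integral functions*, Proc. London Math. Soc. (2) **25** (1926), 283–302.

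[17] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[18] K. van den Doel, U. M. Ascher, and D. K. Pai, *Computed myography: three-dimensional reconstruction of motor functions from surface EMG data*, Inverse Problems **24** (2008), 065010.
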